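# UNIVERSALITY OF THE DISSIPATION IN BOUNDARY VELOCITY CONTROL OF STEADY PLANE FLOW, WITH A LOWER BOUND FOR THE SEARCH OVER BLOW HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of viscous dissipation is studied for the steady Navier–Stokes equations in a bounded plane domain. The boundary velocities range over a compact set, have zero flux through each boundary component, and vanish on an analytic arc. At every viscosity, one fixed smooth profile on that arc makes the dissipation of every steady flow equal to a prescribed continuous function of the control, up to an additive constant and an arbitrarily small error. The profile is large and not purely normal, but it preserves energy stability. For $m$ blow holes in the energy stable regime, any nonempty finite set of controls can be made the optimal set. In that regime a deterministic method that sees only cost differences and derivatives needs $2^m$ evaluations in the worst case, even if the cost is strictly concave.

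**Key words.** optimal control, Navier–Stokes equations, boundary control, nonuniqueness, lower bounds

**AMS subject classifications.** 49K20, 76D05, 76D55, 90C60

## 1. Introduction.

We study how the dissipation of a steady incompressible flow depends on the velocity prescribed at the boundary. Gunzburger, Hou, and Svobodny [5] minimized this quantity as a means of reducing drag. They proved that an optimal control exists and derived a minimum principle. When fluid is blown or sucked through $m$ holes with fixed profiles and bounded amplitudes, the controls form a cube. The principle then places each amplitude at an end of its range, unless the corresponding derivative of the cost vanishes [5, (3.1)]. Their computation compares all $2^m$ vertices, and they leave open whether the optimum can be found more cheaply [5, §§4–5].

To do better, one would look for a property that distinguishes the dissipation from an arbitrary function of the control. For Stokes flow there is one, since the cost is a convex quadratic. We show that for plane Navier–Stokes flow the possible costs are dense, modulo constants, in the continuous functions. The domain, the viscosity, and the control holes may be given in advance. We add one hole with a fixed profile, on any analytic piece of solid wall. Theorem 1 covers all steady flows with zero flux through each boundary component, at any Reynolds number.

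If the original flows satisfy the energy criterion for uniqueness, so do the new ones, and we can also prescribe derivatives of the cost (Theorem 2). It follows that the exhaustive search of [5] is optimal for strictly concave costs, among deterministic methods that use only cost differences and derivatives.

The closest earlier results that we know concern tracking functionals. Pighin [12] found a target for which a semilinear elliptic control problem has two global minimizers. Christof and Hafemeyer [2] obtained nonuniqueness for general nonaffine, weakly continuous control-to-state maps by choosing the desired state and control. The dissipation has no target to choose, and we prescribe the whole cost function. In spirit this resembles the realization of arbitrary dynamics by parabolic equations [13].

The proof has two parts. First, after a small generic change of the boundary velocity on an arc, *linear* functionals of the wall shear on that arc approximate *nonlinear* functionals of the flow. Here we borrow two tools from inverse problems: linearization in the data [6] and boundary determination by oscillatory data [7], [8]. Second, a thin oscillatory layer adds any linear functional of the wall shear to the dissipation and hardly disturbs the flow outside it. This layer is a stationary analogue of steady streaming [14]; time-dependent streaming layers are used for controllability in [9].

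### 1.1. Notation.

The domain $\Omega\subset R^2$ is bounded and Lipschitz, and its boundary $\Gamma$ contains an open real-analytic arc $\Gamma_0$. The norm of $\mathbf H^n(\Omega)$ is $\|\cdot\|_n$, and $\mathbf V$ is the space of solenoidal fields in $\mathbf H^1_0(\Omega)$. With $\mathbf D(\mathbf u)$ the symmetric gradient, we set

$$a(\mathbf u,\mathbf v)=2\nu\int_\Omega \mathbf D(\mathbf u):\mathbf D(\mathbf v),\qquad c(\mathbf u,\mathbf v,\mathbf w)=\int_\Omega(\mathbf u\cdot\nabla\mathbf v)\cdot\mathbf w,\qquad J(\mathbf v)=a(\mathbf v,\mathbf v).$$

A *flow with boundary value* $\mathbf g$ is a solenoidal $\mathbf v\in\mathbf H^1(\Omega)$ with trace $\mathbf g$ such that

$$a(\mathbf v,\mathbf z)+c(\mathbf v,\mathbf v,\mathbf z)=0\qquad\forall\,\mathbf z\in\mathbf V.$$

All boundary values are assumed to have zero flux through each component of $\Gamma$. Each flow therefore has a stream function, $\mathbf v=\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$. We use three classical facts.

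**(F1)** Every boundary value in $\mathbf H^{1/2}(\Gamma)$ admits a flow. For each $\delta>0$ it also has a solenoidal extension $\mathbf e$ with $|c(\mathbf z,\mathbf e,\mathbf z)|\le\delta\|\mathbf z\|_1^2$ on $\mathbf V$ [4, Chap. IV, §2]. By a finite covering, these Hopf extensions can be chosen bounded over a compact set of data. The corresponding flows are then bounded in $\mathbf H^1$. They form a compact set, by the Stokes estimate and the compact imbedding in $\mathbf L^4$.

**(F2)** On compact subsets of $\Omega\cup\Gamma_0$, the $C^{n,1/2}$ norm of a flow, $n\ge2$, is bounded in terms of $\|\mathbf v\|_1$ and the $C^{n+1}$ norm of its boundary value nearby. This follows by iterating the local Stokes estimates [3, Chap. IV], so it holds for complex-valued solutions too.

**(F3)** Smooth solutions of analytic elliptic equations are analytic in the interior, and up to an analytic arc on which their Dirichlet data vanish [10]. We apply this to the stream function equation and its linearization.

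## 2. The optimization problem: prescribing the cost.

Let $\mathcal U$ be a nonempty compact subset of $\mathbf H^{1/2}(\Gamma)$ whose elements vanish on $\Gamma_0$. Fixed data, such as the outer velocity $\mathbf v_\infty$ of [5], are included in each element. The problem is to minimize $J$ over the flows with boundary value in $\mathcal U$.

DEFINITION 1. A set of boundary values is *energy stable* if there is $\theta<1$ such that all the corresponding flows satisfy $c(\mathbf z,\mathbf z,\mathbf v)\le\theta\,a(\mathbf z,\mathbf z)$ for all $\mathbf z\in\mathbf V$.

This is the energy criterion of [15], and it holds for small data. It implies that each boundary value has exactly one flow and that the linearized operator is coercive. In particular, property C of [5] holds vacuously.

THEOREM 1. *Let $\nu>0$, $f\in C(\mathcal U)$, and $\epsilon>0$. There are a smooth boundary velocity $\boldsymbol\phi^0$, with zero flux and compact support in $\Gamma_0$, and a constant $\kappa$ with the following properties.*

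(i) *For every $\mathbf g\in\mathcal U$ and every flow $\mathbf v$ with boundary value $\mathbf g+\boldsymbol\phi^0$,*
$$|J(\mathbf v)-\kappa-f(\mathbf g)|<\epsilon .$$

(ii) *The stream function of such a flow is uniformly within $\epsilon$ of that of a flow whose boundary value lies in $\mathcal U$ and is within $\epsilon$ of $\mathbf g$.*

(iii) *If $\mathcal U$ is energy stable, so is $\mathcal U+\boldsymbol\phi^0$.*

Dividing all velocities by $\nu$, we assume from now on that $\nu=1$.

### 2.1. The flow near the arc.

Parametrize $\Gamma_0$ by arc length $x$, with $\Omega$ on the left, and extend the parametrization holomorphically to $\Theta(x+iy)$. This gives conformal coordinates on a small rectangle $R=[-\ell,\ell]\times[0,\ell]$, which we identify with its image. Put $\rho=|\Theta'|^{-2}$ and $[u,w]=u_yw_x-u_xw_y$. The stream function of a flow satisfies

$$\mathcal N\psi:=\Delta(\rho\Delta\psi)-[\psi,\rho\Delta\psi]=0.\tag{2.1}$$

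Choose $M_0$ larger than $\max_R|\nabla\psi|$ for all flows with boundary value in $\mathcal U$. Let $G\subset R$ be a small, smooth, simply connected domain whose boundary meets $y=0$ in a segment about the origin. Let $I=[-r,r]$ lie in the interior of that segment. On the complex-valued $\psi\in C^{4,1/2}(\overline G)$ with $|\nabla\psi|<M_0$, consider

$$\Phi(\psi)=(\mathcal N\psi,\ \psi|_{\partial G},\ \partial_n\psi|_{\partial G}),$$

where $\partial_n$ is the inward normal derivative.

Suppose that $\Phi(\psi+\varphi)=\Phi(\psi)$ or that $\Phi'(\psi)\varphi=0$. The energy estimate for $\mathbf z=\operatorname{curl}\varphi$ on $G$ gives $\|\nabla\mathbf z\|_0^2\le CM_0\|\mathbf z\|_0\|\nabla\mathbf z\|_0$. We take $G$ so small that Poincaré's inequality forces $\varphi=0$. By Schauder theory [1], $\Phi'(\psi)$ has index zero and is thus invertible. Hence $\Phi$ is a diffeomorphism onto an open set, and the same is true in $C^{n,1/2}$ for every $n\ge4$.

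A *bias* is a pair $b=(b_0,b_1)$ of real smooth functions supported in $I$. It defines a boundary velocity $\mathbf b$ through $(\psi,\psi_y)=b$ on $y=0$. Let $\mathcal S(b)$ be the set of flows with boundary value in $\mathcal U+\mathbf b$, with stream functions normalized in this way. Let $\mathcal B$ be the set of biases with $\|b\|_{C^6}<\delta$. With the $C^\infty$ topology it is a Baire space.

For $b\in\mathcal B$ and a flow in $\mathcal S(b)$, write the Dirichlet data of $\psi$ on $\partial G$ as $h+b$. Then $h$ vanishes on the flat part of $\partial G$, and the rest of $\partial G$ is at positive distance from $I$. By (F1) and (F2), the closure $H$ of the set of all such $h$ is compact in $C^\infty$. As $\delta\to0$, the flows in question approach $\mathcal S(0)$ in $C^{4,1/2}(\overline G)$. We can therefore fix $\delta$ so small that

$$\psi(h,b)=\Phi^{-1}(0,h+b)$$

is defined on $H\times\mathcal B$, and that every flow in $\mathcal S(b)$ is given on $G$ by some $\psi(h,b)$.

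Define the wall quantities

$$\tau_n=\partial_x^n\psi_{yy}(x,0),\qquad\sigma_n=\partial_x^n\psi_{yyy}(x,0),\qquad n\ge0 .$$

Up to a term determined by $b$, $\tau_0$ is the wall shear. Let $\mathcal A$ be the algebra of complex polynomials in the symbols $\tau_n,\sigma_n$. For $P\in\mathcal A$, we write $P[\psi](x)$ for its value on $\psi$.

### 2.2. Reduction to two propositions.

Let $\mathcal L_b$ be the closure in $C(H)$ of the functions

$$h\mapsto\kappa+\int\beta(x)\,\tau_0[\psi(h,b)](x)\,dx,\qquad\kappa\in\mathbb C,\quad\beta\in C_c^\infty(-r,r).$$

PROPOSITION 2.1. *For $b$ in a residual subset of $\mathcal B$, the function $h\mapsto P[\psi(h,b)](x)$ belongs to $\mathcal L_b$ for all $P\in\mathcal A$ and $x\in I$.*

If $P$ has real coefficients and $H$ is invariant under conjugation, then $\kappa$ and $\beta$ may be replaced by their real parts. For real $\beta$ put

$$J_\beta(\mathbf w)=J(\mathbf w)+\frac12\int\beta\,\tau_0\,dx,$$

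where $\tau_0$ is computed from $\mathbf w$.

PROPOSITION 2.2. *Fix a bias $b$ and a real $\beta\in C_c^\infty(-r,r)$. There are fields $\mathbf u_k=\operatorname{curl}A_k$, $k\ge1$, with $A_k$ smooth on $\overline\Omega$, supported in $R$, and depending smoothly on $\beta$, such that the following hold.*

(a) *$|A_k|\le Ck^{-1/2}$, and $|c(\mathbf z,\mathbf z,\mathbf u_k)|\le Ck^{-1/2}\|\mathbf z\|_1^2$ for $\mathbf z\in\mathbf V$.*

(b) *Let $k\to\infty$ along a sequence. Let $\mathbf v_k,\mathbf v_k'$ be flows with boundary values $\mathbf g_k+\mathbf b+\mathbf u_k$ and $\mathbf g_k'+\mathbf b+\mathbf u_k$, where $\mathbf g_k\to\mathbf g$ and $\mathbf g_k'\to\mathbf g'$ in $\mathcal U$. Along a subsequence, $\mathbf v_k-\mathbf u_k$ and $\mathbf v_k'-\mathbf u_k$ converge weakly in $\mathbf H^1$ to flows $\mathbf w,\mathbf w'$ with boundary values $\mathbf g+\mathbf b$ and $\mathbf g'+\mathbf b$, and*
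$$J(\mathbf v_k)-J(\mathbf v_k')\to J_\beta(\mathbf w)-J_\beta(\mathbf w').$$

*The same holds if $\beta$ depends on $k$ and converges within a finite-dimensional space.*

These propositions are proved in §§3 and 4.

*Proof of Theorem 1.* The functions $\tau_n(0),\sigma_n(0)$ are continuous on the compact set $\mathcal S(0)$. They also separate its points. Indeed, together with (2.1) and $\psi=\psi_y=0$ on $y=0$, they determine the Taylor series of $\psi$ at the origin, and by (F3) this determines the flow. The Stone–Weierstrass theorem gives a real $P\in\mathcal A$ such that

$$|J(\mathbf w)+P[\psi](0)-f(\mathbf g)|<\epsilon/8\tag{2.2}$$

for every $\mathbf w=\operatorname{curl}\psi\in\mathcal S(0)$ with boundary value $\mathbf g$.

If $b\to0$ in $C^\infty$, then flows in $\mathcal S(b)$ have subsequences converging to elements of $\mathcal S(0)$, in $\mathbf H^1(\Omega)$ and in $C^\infty(\overline G)$. So for $b$ near zero, (2.2) holds for all flows with boundary value $\mathbf g+\mathbf b$. Choose such a $b$ in the residual set of Proposition 2.1. Then choose $\beta$ so that $P[\psi](0)-\frac12\int\beta\tau_0$ is within $\epsilon/8$ of a constant on $\mathcal S(b)$. The oscillation of $J_\beta(\mathbf w)-f(\mathbf g)$ over $\mathcal S(b)$ is now at most $\epsilon/2$.

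Put $\boldsymbol\phi^0=\mathbf b+\mathbf u_k|_\Gamma$. By Proposition 2.2(b), for large $k$ the oscillation of $J(\mathbf v)-f(\mathbf g)$ over all flows with boundary value in $\mathcal U+\boldsymbol\phi^0$ is less than $\epsilon$. This is (i).

If $b$ is small and $k$ is then large, each $\mathbf v-\mathbf u_k$ is as close as we wish in $\mathbf L^4$ to some $\mathbf v^0\in\mathcal S(0)$ whose boundary value is close to $\mathbf g$. The imbedding $W^{1,4}(\Omega)\subset C(\overline\Omega)$ and part (a) give (ii). If $\mathcal U$ is energy stable, then

$$c(\mathbf z,\mathbf z,\mathbf v)\le\big(\theta+Ck^{-1/2}+C\|\mathbf v-\mathbf u_k-\mathbf v^0\|_{L^4}\big)\,a(\mathbf z,\mathbf z),\tag{2.3}$$

which gives (iii). □

## 3. Nonlinear information in the wall shear.

Give $\tau_n$ the *weight* $n+2$ and $\sigma_n$ the weight $n+3$. Let $\mathcal A_s$ be the finite-dimensional space of polynomials that are homogeneous of weight $s$. A bar over a polynomial or a derivation means that its coefficients are conjugated. We call the case $\rho=1$, $b=0$ the *model case*.

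### 3.1. Oscillatory perturbations.

Fix $b\in\mathcal B$ and a real $\chi\in C_c^\infty(-r,r)$, and let $p(Y)=Y$ or $p(Y)=1$. Let $d_k$ be the Dirichlet data of $\chi(x)p(ky)e^{ikx-ky}$ on $y=0$, extended by zero to $\partial G$. For $\psi=\psi(h,b)$, let $\varphi_k$ solve $\mathcal N'(\psi)\varphi_k=0$ in $G$ with data $d_k$.

LEMMA 3.1. *For $p=Y$ there are derivations $X_j$ of $\mathcal A$, $j\in\mathbb Z$, which raise the weight by $j$ and do not depend on $\rho,b,\chi$, with the following property. For $P\in\mathcal A_s$, the derivative of $P$ in the direction $\varphi_k$ has the asymptotic expansion*

$$P'[\psi]\varphi_k\sim e^{ikx}\sum_{j\ge-s}k^{-j}\big(\chi\,(X_jP)[\psi]+E_j[\psi]\big),\tag{3.1}$$

*uniformly on $I\times H$. Here $E_j$ is a polynomial of weight less than $s+j$, with coefficients smooth in $x$ and independent of $h$ and $k$.*

*For $p=1$ the same holds with derivations $Z_j$. For the data $\overline{d_k}$ it holds with $e^{-ikx}$ and $\overline X_j$ or $\overline Z_j$.*

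*Proof.* The expression $\rho^{-1}\mathcal N\psi$ equals $\Delta^2\psi-[\psi,\Delta\psi]$ plus terms with at most three derivatives of $\psi$ in total. Solve for $\partial_y^4\psi$ and differentiate repeatedly. By induction, a derivative of $\psi$ of order $n\ge1$ at $(x,0)$ is a polynomial of weight at most $n$, with smooth coefficients determined by $\rho$ and $b$. Its part of weight $n$ is the same as in the model case.

Put $Y=ky$ and apply $\rho^{-1}\mathcal N'(\psi)$ to $e^{ikx-ky}u(x,Y)$. On $u$, the derivatives act as $ik+\partial_x$ and $k(\partial_Y-1)$. Expanding the coefficients in powers of $y=Y/k$, we obtain

$$k^4e^{ikx-ky}\sum_{j\ge0}k^{-j}L_ju,\qquad L_0=\partial_Y^2(\partial_Y-2)^2 .$$

Each $L_j$ preserves polynomials in $Y$ and raises the weight by at most $j$. The part that raises it by exactly $j$ is that of the model case, with $\partial_x$ acting only on the symbols $\tau_n,\sigma_n$.

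The operator $L_0$ maps the polynomials divisible by $Y^2$ bijectively onto all polynomials. Set $p_0=\chi p$, and for $j\ge1$ let $p_j$ be the polynomial divisible by $Y^2$ with

$$L_0p_j=-\sum_{n<j}L_{j-n}p_n .$$

Then $p_j$ is $\chi$ times a universal expression of weight $j$, plus terms of lower weight.

Cut off $e^{ikx-ky}\sum_{j\le N}k^{-j}p_j$ at a small fixed height. The result has exactly the data $d_k$, and its residual is $O(k^{n+3-N})$ in $C^n$. The Schauder estimates for $\Phi'(\psi)^{-1}$ are uniform over the compact set $H$. Hence the series is asymptotic to $\varphi_k$, with all derivatives. Evaluation at $y=0$ gives (3.1) for the generators $\tau_n,\sigma_n$ and defines the derivations on them. The chain rule gives the general case. For $\overline{d_k}$, replace $i$ by $-i$ throughout. □

LEMMA 3.2. *For $s\ge3$, the space $\mathcal A_s$ is spanned by the images of the spaces $\mathcal A_{s-j}$, $j\ge1$, under $X_j,\overline X_j,Z_j,\overline Z_j$.*

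*Proof.* We compute in the model case with $\chi=1$. The linearized equation is $\Delta^2\varphi=[\psi,\Delta\varphi]+[\varphi,\Delta\psi]$. Write $q_n=\tau_{n+1}+i\sigma_n$.

*Linear terms.* To first order in its amplitude, $\psi$ is biharmonic with $\psi=\psi_y=0$ on $y=0$. The terms linear in the generators are therefore determined by the two families $\Delta\psi=e^{i\mu x\pm\mu y}$. For the upper sign,

$$q_n=2(i\mu)^{n+1}e^{i\mu x},\qquad\overline q_n=0,\qquad\psi_x+i\psi_y=iye^{i\mu x+\mu y}.$$

For the lower sign, $q_n$ and $\overline q_n$ are exchanged, and $\psi_x+i\psi_y=i\mu^{-1}e^{i\mu x}\sinh\mu y$.

Put $K=k+\mu$ and $\varphi^0=p(ky)e^{ikx-ky}$. The first-order correction to $\varphi^0$ is $e^{iKx}u(y)$, where $u(0)=u'(0)=0$ and

$$(\partial_y^2-K^2)^2u=F:=e^{-iKx}\big([\psi,\Delta\varphi^0]+[\varphi^0,\Delta\psi]\big).$$

Integration by parts, valid term by term in powers of $\mu$, gives

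$$u''(0)=\int_0^\infty ye^{-Ky}F\,dy,\qquad u'''(0)=-\int_0^\infty(1+Ky)e^{-Ky}F\,dy.$$

The four cases are as follows.

| $p$ | sign | $F$ | $u''(0)$ |
|---|---|---|---|
| $1$ | $+$ | $-2ik\mu\,e^{(\mu-k)y}$ | $-i\mu/(2k)$ |
| $1$ | $-$ | $0$ | $0$ |
| $Y$ | $+$ | $ik(\mu-2kKy)e^{(\mu-k)y}$ | $-\frac i2\big(1+\frac{\mu}{2k}\big)$ |
| $Y$ | $-$ | $ik\big(\mu e^{-\mu y}-2k^2\mu^{-1}\sinh\mu y\big)e^{-ky}$ | $-\frac i2\big(1+\frac\mu k\big)^{-2}$ |

In the first case we also have $u'''(0)=i\mu(\frac32+\frac\mu{2k})$. Expanding in $1/k$, we find, modulo terms of degree at least two,

$$X_1\tau_0\equiv\tfrac12\overline q_0-\tfrac18q_0,\qquad X_j\tau_0\equiv-\tfrac{j+1}4\,i^{j+1}\,\overline q_{j-1}\quad(j\ge2),\tag{3.2}$$

$$Z_1\tau_0\equiv-\tfrac14q_0,\qquad Z_1\tau_1\equiv-\tfrac14q_1,\qquad Z_1\sigma_0\equiv-\tfrac i4q_1.\tag{3.3}$$

*The quadratic term.* The only monomial of degree at least two and weight at most four is $\tau_0^2$. Its coefficient can be found from the Couette flow $\psi=\tau_0y^2/2$, with $\tau_0$ constant. For this flow $e^{ikx-ky}$ solves the linearized equation exactly, so the relations (3.3) are equalities. Hence $Z_1\overline q_0=-q_1/2$, and

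$$(Z_1\overline Z_1-\overline Z_1Z_1)\tau_0=\tfrac18(q_1-\overline q_1)=\tfrac i4\sigma_1.\tag{3.4}$$

For $p=Y$, write $\varphi=e^{ikx}u(Y)$, $w=u''-u$, and $\lambda=i\tau_0/k^2$. Then $w''-w=\lambda Yw$, whence

$$w=w(0)e^{-Y}\Big(1-\lambda\frac{Y^2+Y}4+\lambda^2\frac{3Y^4+10Y^3+15Y^2+15Y}{96}+\cdots\Big).$$

The conditions $u(0)=0$, $u'(0)=1$ give

$$-1=\int_0^\infty e^{-Y}w\,dY=w(0)\Big(\frac12-\frac\lambda8+\frac{9\lambda^2}{64}+\cdots\Big).$$

Thus $w(0)=-2-\frac12\lambda+\frac7{16}\lambda^2+\cdots$. Since $\varphi_{yy}=k^2w(0)e^{ikx}$ on $y=0$, the coefficient of $\tau_0^2$ in $X_2\tau_0$ is $-7/16$. With (3.2) this yields

$$(X_2+\overline X_2)\tau_0=\tfrac32\sigma_1-\tfrac78\tau_0^2.\tag{3.5}$$

*Conclusion.* By (3.4) and (3.5), some linear combination of $X_2$, $\overline X_2$, and the commutator is a derivation that takes $\tau_0$ to $\tau_0^2$. Applying it to $\tau_0^{n-1}$ shows that $\tau_0^n$ lies in the stated span for $n\ge2$.

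Any other monomial of weight $s$ has the form $\tau_0^n\,e\,M$, where $e$ is a generator of weight $j+2\ge3$ and $M$ does not contain $\tau_0$. By (3.2), some combination $X$ of $X_j$ and $\overline X_j$ has $X\tau_0\equiv e$. Since $X$ raises the weight, it does not lower the degree. So

$$X(\tau_0^{n+1}M)=(n+1)\,\tau_0^n\,e\,M+\cdots,$$

where each omitted monomial has either a larger degree, or the same degree and a higher power of $\tau_0$. Descending induction on the degree, and then on the power of $\tau_0$, completes the proof. □

### 3.2. Proof of Proposition 2.1.

We use induction on the weight. Constants and $\tau_0(x)$ belong to $\mathcal L_b$ for every $b$. Let $s\ge3$, and suppose that the assertion holds for all weights below $s$ when $b$ is in a residual set $\mathcal B'$. For $b\in\mathcal B'$, Riemann sums show that $\mathcal L_b$ also contains the integral over $I$ of any polynomial of weight below $s$ with continuous coefficients.

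By Lemma 3.2 it suffices to treat $X_jP$ with $j\ge1$ and $P\in\mathcal A_{s-j}$. The other three derivations are handled identically, with $e^{ikx}$ and $e^{-ikx}$ exchanged for the barred ones. Fix a rational $x_0\in(-r,r)$ and $\epsilon>0$. The set

$$\{b\in\mathcal B:\ \operatorname{dist}\big((X_jP)[\psi(\cdot,b)](x_0),\ \mathcal L_b\big)<\epsilon\}\tag{3.6}$$

is open. We show that it is dense. A countable intersection and continuity in $x_0$ then finish the induction.

Fix $b^0\in\mathcal B$ and a large integer $n$. Choose $\chi$ with $\int\chi^2=1$, concentrated so near $x_0$ that

$$\Big|\int\chi^2(X_jP)[\psi(h,b^0)]\,dx-(X_jP)[\psi(h,b^0)](x_0)\Big|<\epsilon/2\qquad\forall h\in H.$$

Let $d_k$ and $E_j$ be as in Lemma 3.1 at $b^0$. Solve the Vandermonde system

$$\sum_{l=1}^{s+1}c_l=1,\qquad\sum_{l=1}^{s+1}c_l\,l^{\,e}=0\quad(1\le e\le s).$$

With $t=k^{-M}$, define

$$b^k=b^0+t\sum_{l=1}^{s+1}(d_{lk}+\overline{d_{lk}}),$$

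$$\Lambda_k(h,b)=\frac1t\sum_{l=1}^{s+1}c_l\,(lk)^j\int\chi e^{-ilkx}P[\psi(h,b)]\,dx-\int\chi E_j[\psi(h,b)]\,dx .$$

The coefficients of $E_j$ are kept fixed as $b$ varies. Thus $\Lambda_k(\cdot,b)\in\mathcal L_b$ for $b\in\mathcal B'$.

For large $M$ we have $b^k\to b^0$ in $C^n$. Expand $P[\psi(h,b^k)]$ to first order in $t$, and consider what each part contributes to the first sum in $\Lambda_k(h,b^k)$.

- The term $P[\psi(h,b^0)]$ is bounded in $C^\infty$. It contributes $O(t^{-1}k^{-N})$ for every $N$.
- The Taylor remainder contributes $O(tk^C)$, with $C$ independent of $M$. We take $M>C$.
- The linear term is given by (3.1). Unequal frequencies contribute $O(k^{-N})$ for every $N$. For equal frequencies, the term with index $j'\ge j-s$ acquires the factor $k^{j-j'}\sum_lc_l\,l^{j-j'}$. This factor is $0$ for $j'<j$, is $1$ for $j'=j$, and tends to zero for $j'>j$.

The terms in $E_j$ cancel in the limit, so that, uniformly on $H$,

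$$\Lambda_k(h,b^k)\to\int\chi^2(X_jP)[\psi(h,b^0)]\,dx.$$

For large $k$ it follows that

$$\max_{h\in H}\big|\Lambda_k(h,b)-(X_jP)[\psi(h,b)](x_0)\big|<\epsilon$$

at $b=b^k$. By continuity this also holds at points of $\mathcal B'$ arbitrarily near $b^k$, and those points belong to (3.6). Since $n$ was arbitrarily large, (3.6) is dense. □

## 4. A layer that converts wall shear into dissipation.

We now prove Proposition 2.2.

*Construction.* Take $\alpha\in C_c^\infty(-\ell,\ell)$ equal to $1$ on $I$, and a cutoff $\eta(y)$ equal to $1$ near $0$ and supported in $[0,\ell)$. With $\xi=kx$ and $Y=ky$, put

$$S=e^{-Y}(\alpha\cos\xi+\beta Y\sin\xi),\qquad T=e^{-2Y}\Big(\frac\beta8-\frac{\beta^2}{32}Y^2\sin2\xi\Big),$$

$$A_k=\eta\,(k^{-1/2}S+k^{-1}T).$$

If $\alpha,\beta$ are frozen and derivatives are taken in $(\xi,Y)$, then, because $\alpha\beta=\beta$,

$$\Delta S=-2\beta e^{-Y}\sin\xi,\qquad\Delta^2S=0,\qquad[S,\Delta S]=e^{-2Y}(2\beta-\beta^2\sin2\xi)=\Delta^2T.$$

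The terms of orders $k^{7/2}$ and $k^3$ in $\mathcal NA_k$ therefore cancel. In the variables $(x,y)$ we obtain

$$|\mathbf u_k|\le Ck^{1/2}e^{-ky/2},\qquad|\mathcal NA_k|+|\Delta(\rho\Delta(k^{-1/2}\eta S))|\le Ck^{5/2}e^{-ky/2}.\tag{4.1}$$

Let $\mathbf z\in\mathbf H^1$ be solenoidal and vanish on $\Gamma_0$, and let $\zeta$ be its stream function, with $\zeta=0$ on $\Gamma_0$. For $A$ smooth on $\overline\Omega$ and supported in $R$, integration by parts gives

$$a(\operatorname{curl}A,\mathbf z)=\int_R\Delta(\rho\Delta A)\,\zeta\,dx\,dy,\qquad c(\operatorname{curl}A,\operatorname{curl}A,\mathbf z)=-\int_R[A,\rho\Delta A]\,\zeta\,dx\,dy.\tag{4.2}$$

Set

$$N(x)^2=\int_0^\ell e^{-ky/2}|\nabla\mathbf z|^2dy,\qquad|\mathbf z|_k^2=\int_{-\ell}^\ell N(x)^2dx.$$

The seminorm $|\cdot|_k$ tends to zero uniformly on compact subsets of $\mathbf H^1$. The Cauchy–Schwarz inequality gives $|\mathbf z|\le Cy^{1/2}e^{ky/4}N$ and $|\zeta|\le Cy^{3/2}e^{ky/4}N$. Hence

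$$\big\||\mathbf u_k|\,|\mathbf z|\big\|_0\le Ck^{-1/2}|\mathbf z|_k,\qquad\int_R\big(k^{5/2}e^{-ky/2}|\zeta|+|\mathbf u_k|\,|\nabla\mathbf z|\big)\le C|\mathbf z|_k.\tag{4.3}$$

This proves (a).

*Weak convergence.* Put $\mathbf w_k=\mathbf v_k-\mathbf u_k$. For $\mathbf z\in\mathbf V$,

$$a(\mathbf w_k,\mathbf z)+c(\mathbf w_k,\mathbf w_k,\mathbf z)=-\int_R\zeta\,\mathcal NA_k+c(\mathbf u_k,\mathbf z,\mathbf w_k)+c(\mathbf w_k,\mathbf z,\mathbf u_k).\tag{4.4}$$

The field $\mathbf w_k$ is the sum of the fixed smooth field $\operatorname{curl}(\eta(b_0+yb_1))$ and a field vanishing on $\Gamma_0$. By (4.1) and (4.3), the right side of (4.4) is therefore bounded by

$$C|\mathbf z|_k+Ck^{-1/2}(1+\|\mathbf w_k\|_1)\|\mathbf z\|_1.$$

Take for $\mathbf z$ the difference between $\mathbf w_k$ and a Hopf extension of $\mathbf g_k+\mathbf b$. This shows that $\mathbf w_k$ is bounded in $\mathbf H^1$ for large $k$. A subsequence converges weakly in $\mathbf H^1$ and strongly in $\mathbf L^4$, and (4.4) shows that its limit $\mathbf w$ is a flow. The same applies to $\mathbf w_k'=\mathbf v_k'-\mathbf u_k$.

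*Strong convergence of the difference.* The field $\mathbf d_k=\mathbf w_k-\mathbf w_k'$ vanishes on $\Gamma_0$. Subtracting the two equations (4.4) and using (4.3), we get

$$|a(\mathbf d_k,\mathbf z)+c(\mathbf w_k,\mathbf w_k,\mathbf z)-c(\mathbf w_k',\mathbf w_k',\mathbf z)|\le Ck^{-1/2}|\mathbf d_k|_k\|\mathbf z\|_1.\tag{4.5}$$

The functionals $c(\mathbf w_k,\mathbf w_k,\cdot)=-c(\mathbf w_k,\cdot,\mathbf w_k)$ converge strongly in the dual of $\mathbf V$, and so do those for $\mathbf w_k'$. The traces of $\mathbf d_k$ converge in $\mathbf H^{1/2}$. By the Stokes estimate, $\mathbf d_k\to\mathbf w-\mathbf w'$ strongly in $\mathbf H^1$. In particular, $|\mathbf d_k|_k\to0$.

*The dissipation.* We have

$$J(\mathbf v_k)-J(\mathbf v_k')=a(\mathbf w_k+\mathbf w_k',\mathbf d_k)+2a(\mathbf u_k,\mathbf d_k).\tag{4.6}$$

The first term tends to $J(\mathbf w)-J(\mathbf w')$. By (4.1)–(4.3), the contribution of $S$ to the second is $O(|\mathbf d_k|_k)$. To treat $T$, define

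$$\mathbf z_*=\operatorname{curl}(\eta\beta y/4),\qquad\mathbf z_k=\mathbf z_*+\operatorname{curl}\big(k^{-1}\eta\,(T-\beta/8)\big).$$

On $y=0$ we have $T=\beta/8$ and $k^{-1}T_y=-\beta/4$, so $\mathbf z_k\in\mathbf V$. Moreover, $\|\mathbf z_k\|_1\le Ck^{1/2}$ and $\mathbf z_k\to\mathbf z_*$ in $\mathbf L^4$. Using $\mathbf z_k$ in (4.5), we find

$$\begin{aligned}a(\mathbf u_k,\mathbf d_k)={}&-a(\mathbf d_k,\mathbf z_*)-c(\mathbf w_k,\mathbf w_k,\mathbf z_k)+c(\mathbf w_k',\mathbf w_k',\mathbf z_k)\\&+O\big(|\mathbf d_k|_k+k^{-1}\|\mathbf d_k\|_1\big).\end{aligned}\tag{4.7}$$

This converges to $B(\mathbf w')-B(\mathbf w)$, where $B(\mathbf w)=a(\mathbf w,\mathbf z_*)+c(\mathbf w,\mathbf w,\mathbf z_*)$.

On $\Gamma_0$ the field $\mathbf z_*$ is $\beta/4$ times the unit tangent. Green's formula thus gives $B(\mathbf w)=\int_{\Gamma_0}2\,\mathbf z_*\cdot\mathbf D(\mathbf w)\mathbf n$, where the outward normal $\mathbf n$ points toward negative $y$. Since $\mathbf w-\mathbf w'$ vanishes on $\Gamma_0$,

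$$B(\mathbf w')-B(\mathbf w)=\frac14\int\beta\,\big(\tau_0[\psi]-\tau_0[\psi']\big)\,dx,$$

where $\psi,\psi'$ are the two stream functions. With (4.6) this proves (b). All constants are uniform for $\beta$ in a bounded subset of $C^\infty$, which gives the last assertion. □

## 5. Finite-dimensional control.

Suppose now that

$$\mathcal U=\Big\{\mathbf g^0+\sum_{i=1}^m\gamma_i\boldsymbol\phi^i:\ \gamma\in Q=[-1,1]^m\Big\},$$

where $\mathbf g^0$ and the $\boldsymbol\phi^i$ vanish on $\Gamma_0$, and $\boldsymbol\phi^1,\dots,\boldsymbol\phi^m$ are linearly independent. When $\mathcal U+\boldsymbol\phi^0$ is energy stable, let $\mathcal J(\gamma)$ be the dissipation of its unique flow with amplitudes $\gamma$.

THEOREM 2. *Assume that $\mathcal U$ is energy stable. Let $f\in C^\infty(R^m)$, $n\ge0$, and $\epsilon>0$, and let $\Sigma\subset Q$ be finite. There are a smooth $\boldsymbol\phi^0$, with zero flux and compact support in $\Gamma_0$, and a constant $\kappa$ such that $\mathcal U+\boldsymbol\phi^0$ is energy stable,*

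$$\|\mathcal J-\kappa-f\|_{C^n(Q)}<\epsilon,$$

*and $\mathcal J-\kappa-f$ vanishes on $\Sigma$ together with its derivatives of order at most $n$.*

*Proof.* We refine each step in the proof of Theorem 1 and then apply a fixed point argument.

*Complex amplitudes.* By the implicit function theorem, for small $b$ the flow $\mathbf v(\gamma,b)\in\mathcal S(b)$ extends holomorphically in $\gamma$ to a compact complex neighborhood $Q'$ of $Q$. We take $Q'$ invariant under conjugation. The extension is continuous in $b$. We carry out §2.1 with the flows $\mathbf v(\gamma,b)$, $\gamma\in Q'$, in place of $\mathcal S(b)$. Section 3 never used that $H$ is real, so Proposition 2.1 still applies.

*Choice of the polynomial.* For $b=0$, the quantities $\tau_l(0),\sigma_l(0)$ separate the points of $Q$. Their derivatives cannot all vanish in a nonzero direction $\dot\gamma$. Otherwise (F3), applied to the linearized equation, would show that the linearized flow vanishes, whereas its boundary value is $\sum\dot\gamma_i\boldsymbol\phi^i\neq0$.

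By compactness, finitely many of these quantities define an immersion, which separates nearby points. Finitely many more separate the remaining pairs, and we obtain an embedding of a real neighborhood of $Q$. Every smooth function of $\gamma$ is consequently a $C^n(Q)$ limit of real polynomials in them.

*Choice of $b$ and $\beta$.* Hermite interpolation gives a finite-dimensional space $W$ of polynomials and a bounded projection $\Pi:C^n(Q)\to W$. The kernel of $\Pi$ consists of the functions whose derivatives of order at most $n$ vanish on $\Sigma$. Let $\pi$ range over the closed unit ball of $W$, and let $\epsilon'>0$.

Choose real $P_\pi\in\mathcal A$, affine in $\pi$, such that $J+P_\pi[\psi](0)$, evaluated on $\mathbf v(\gamma,0)$, is within $\epsilon'$ of $f+\pi$ in $C^n(Q)$. This persists for small $b$, which we choose in the residual set. Proposition 2.1 gives uniform approximation on $Q'$. By Cauchy's estimates, we obtain real $\beta_\pi$ and $\kappa_\pi$, affine in $\pi$, with

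$$\|J_{\beta_\pi}(\mathbf v(\cdot,b))-\kappa_\pi-f-\pi\|_{C^n(Q)}<2\epsilon'.$$

*Adding the layer.* Let $\mathcal J_{k,\pi}$ be the cost obtained from the layer with coefficient $\beta_\pi$. By (2.3), energy stability holds for large $k$, with a constant independent of $k$ and $\pi$. By Proposition 2.2 and uniqueness,

$$\mathcal J_{k,\pi}(\gamma)-\mathcal J_{k,\pi}(0)\to J_{\beta_\pi}(\mathbf v(\gamma,b))-J_{\beta_\pi}(\mathbf v(0,b))\tag{5.1}$$

uniformly in $\gamma$ and $\pi$.

We claim that (5.1) holds in $C^n(Q)$. Let $\mathbf v=\mathbf u_k+\mathbf w_k$ be the flow at $\gamma^0\in Q$, and seek a solution $\mathbf v+\mathbf d$ at a nearby complex $\gamma$. Then $\mathbf d$ has boundary value $\sum(\gamma_i-\gamma_i^0)\boldsymbol\phi^i$, and

$$a(\mathbf d,\mathbf z)-c(\mathbf v,\mathbf z,\mathbf d)-c(\mathbf d,\mathbf z,\mathbf v)+c(\mathbf d,\mathbf d,\mathbf z)=0\qquad\forall\,\mathbf z\in\mathbf V.$$

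By (4.3), the linear part is uniformly bounded on solenoidal fields vanishing on $\Gamma_0$. It is also uniformly coercive on $\mathbf V$. The contraction principle gives a holomorphic solution with $\|\mathbf d\|_1\le1$ on a ball about $\gamma^0$ whose radius is independent of $k,\pi,\gamma^0$.

Relations (4.5)–(4.7) hold for this pair of solutions. They bound the holomorphic function $\mathcal J_{k,\pi}(\gamma)-\mathcal J_{k,\pi}(\gamma^0)$ uniformly on that ball. All derivatives of positive order of $\mathcal J_{k,\pi}$ are thus bounded on $Q$, independently of $k$ and $\pi$. The claim follows by interpolation.

*Exact interpolation.* Fix a large $k$ and put

$$e_\pi=\mathcal J_{k,\pi}-f-\pi-\big(\mathcal J_{k,\pi}-f-\pi\big)(0).$$

Then $\|e_\pi\|_{C^n}\le5\epsilon'$, and $e_\pi$ depends continuously on $\pi$ by the implicit function theorem. For small $\epsilon'$, the map $\pi\mapsto-\Pi e_\pi$ sends the unit ball of $W$ into itself. By Brouwer's theorem it has a fixed point. At that point, for the corresponding constant $\kappa$,

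$$\mathcal J_{k,\pi}-\kappa-f=e_\pi-\Pi e_\pi .$$

The right side lies in the kernel of $\Pi$ and has norm at most $5(1+\|\Pi\|)\epsilon'$. □

## 6. Application to the search over blow holes.

Let the $\boldsymbol\phi^i$ be the profiles of $m\geq1$ disjoint holes, as in [5, §4]. They may be purely normal. We keep the assumptions of Theorem 2 and fix $\Omega$, $\nu$, and $\mathcal U$.

An *instance* is a smooth profile $\boldsymbol\phi^0$, with zero flux and compact support in $\Gamma_0$, for which $\mathcal U+\boldsymbol\phi^0$ is energy stable. An *evaluation* at $\gamma\in Q$ returns $\mathcal J(\gamma)-\mathcal J(0)$ and the derivatives of $\mathcal J$ at $\gamma$ of positive order up to a fixed $n$. It thus includes the gradient that an adjoint computation supplies. A *method* chooses evaluation points adaptively, has no other information about the instance, and returns a point of $Q$.

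THEOREM 3. (a) *Every nonempty finite subset of $Q$ is the set of optimal controls of some instance.*

(b) *Given any $2^m$ real numbers, there is an instance for which $\mathcal J$ is strictly concave, every vertex is a strict local minimum, and the values at the vertices are these numbers plus a common constant.*

(c) *A deterministic method that returns an optimal control for every instance with strictly concave cost needs $2^m$ evaluations in the worst case, and $2^m$ suffice. If a deterministic method uses at most $2^m-2$ evaluations, its excess cost is unbounded over these instances.*

*Proof.* (a) Given the set $\Sigma$, apply Theorem 2 with $n=2$ and $f(\gamma)=\prod_{\gamma'\in\Sigma}|\gamma-\gamma'|^2$. For small $\epsilon$, Taylor's formula gives

$$|\mathcal J-\kappa-f|\le C\epsilon\operatorname{dist}(\gamma,\Sigma)^2\le f/2.$$

So $\mathcal J\ge\kappa$, with equality exactly on $\Sigma$.

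(b) Let $f$ be the multilinear interpolant of the given numbers plus $M(m-|\gamma|^2)$. For large $M$ its Hessian is negative definite, and its derivative along each edge leaving a vertex is positive. Apply Theorem 2 with $n=2$ and $\Sigma$ the set of vertices.

(c) A strictly concave function attains its minimum at a vertex, so $2^m$ evaluations suffice. For the lower bound we use an adversary argument in the manner of [11].

Suppose that a method always stops within $2^m-1$ evaluations. Answer its questions as if the cost were $f_0=-|\gamma|^2$. By Theorem 2, every finite list of such answers comes from a strictly concave instance. The method therefore stops and returns some $\gamma^*$, leaving a vertex $\gamma^\circ$ unevaluated.

Let $\Sigma$ consist of the evaluation points, the vertices, $0$, and $\gamma^*$. Take a smooth $\chi$ with $\chi(\gamma^\circ)=1$ that vanishes near all other points of $\Sigma$. Put $f=f_0+t\chi$ with $|t|$ small, where $t>0$ if $\gamma^*=\gamma^\circ$ and $t<0$ otherwise. Theorem 2, with order $\max(n,2)$, gives a strictly concave instance that produces exactly the same answers. For this instance $\gamma^*$ is not optimal.

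If the method uses at most $2^m-2$ evaluations, we can take $\gamma^\circ\ne\gamma^*$. Every other point $\gamma$ of $\Sigma$ has $\gamma\cdot\gamma^\circ<m$. Choose a smooth convex function $F$ that vanishes near these values and has $F(m)=1$. Theorem 2, applied to $f=f_0-MF(\gamma\cdot\gamma^\circ)$, gives a strictly concave instance with the same answers and with excess cost at least $M$. □

*Remark 1.* The additional hole fits the framework of [5, §4]. If its amplitude is allowed to vary in a short interval about $1$, Theorem 1(i) persists by (F1), and the controls form a box of dimension $m+1$.

*Remark 2.* The profile $\boldsymbol\phi^0$ and the constant $\kappa$ are large. The results therefore concern the amount of dissipation that a control saves, and not the fraction saved. Some largeness is unavoidable. Along a line in $Q$, the second derivative $\ddot{\mathbf v}$ lies in $\mathbf V$, and energy stability gives $\|\ddot{\mathbf v}\|_1\le C(1-\theta)^{-1}\|\dot{\mathbf v}\|_1^2$. By Korn's inequality, for some $c_0>0$,

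$$\ddot{\mathcal J}=2a(\dot{\mathbf v},\dot{\mathbf v})+2a(\mathbf v,\ddot{\mathbf v})\ge\big(c_0-C(1-\theta)^{-1}\mathcal J^{1/2}\big)\|\dot{\mathbf v}\|_1^2 .$$

Small total dissipation thus forces convexity. Theorem 2 shows that energy stability alone does not.

*Remark 3.* Our profile $\boldsymbol\phi^0$ has a tangential component. We have not proved the corresponding results for a purely normal $\boldsymbol\phi^0$, or in three dimensions.
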